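# Lower bounds for prediction with the generalized extreme value link: The price of a fitted endpoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary regression models for technology adoption are judged by how well they predict new responses. The generalized extreme value (GEV) link of Wang and Dey (2010) adapts to skewness through a shape parameter $\xi$, but for $\xi\ne0$ it has an endpoint beyond which one response is impossible. We determine what this costs. We assume a correct model with bounded parameters, shape and slope bounded away from zero, and $d\ge2$ spherically symmetric covariates with Gaussian-type tails whose range contains the endpoint. With $n\ge d$ observations, the minimax excess population deviance, in probability, has order $d/n$. Predictors that are themselves GEV regressions can be far worse, whichever estimator is used. For Gaussian covariates they are not uniformly consistent. For covariates uniform on a ball with radius of order $\sqrt d$, and fixed $\xi>-1$, their best order is $\min(1,d^2/n)$. We also find the best order for a hold-out sample of any size, except in a constant-factor window when $\xi>0$. Under the same assumptions, the minimax rate for the regression direction changes at $\xi=-1$, and not at the classical value $-1/2$.

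## 1. Introduction

A vendor that promotes a new payment technology needs to know how likely each client is to adopt it. The usual tool is a binary regression, and the usual test of that tool is its deviance on data held out of the fit. The choice of link matters, particularly when the response curve is skewed [Czado and Santner (1992)]. Wang and Dey (2010) therefore proposed a link built from the GEV distribution, whose shape $\xi$ is estimated along with the coefficients. They assessed its predictions by substituting posterior means into the model and computing the hold-out deviance.

Unlike the logit, probit and complementary log–log links, the GEV link with $\xi\neq0$ reaches 0 or 1 at a finite value of the linear predictor. A fitted model thus declares one response impossible on a half-space, and a single contradicting observation makes the deviance infinite. A more cautious estimator is the natural remedy. We ask how well the best estimator can do.

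Later work on this link has gone in other directions. Calabrese and Osmetti (2013) apply it to loan defaults. Roy and Dey (2014) and Yin et al. (2020) study posterior propriety for it and for related links. Evangelou and Roy (2019) use a modified GEV link in spatial models. We know of no earlier minimax bounds for prediction under the GEV link.

That a fitted model can predict worse than a mixture goes back to Aitchison (1975). For logistic regression, such gaps are known when the model may be wrong, and they concern the dependence on the norm of the coefficients [Hazan, Koren and Levy (2014); Foster et al. (2018)]. For a correct logistic model with Gaussian covariates and bounded signal, maximum likelihood already attains order $d/n$ [Chardon, Lerasle and Mourtada (2024)]. The gap found here occurs in a correct model with bounded signal, and it can be polynomial in $d$ or prevent consistency altogether. Its geometry is related to learning with one-sided error [Kalai, Kanade and Mansour (2012)] and to the factor $\sqrt d$ in the disagreement coefficient of half-spaces [Hanneke (2007)]. Our estimation rates are regression analogues of those for densities with a power-type zero [Ibragimov and Has'minskii (1981); Smith (1985)].

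Section 2 locates the endpoint in the model fitted by Wang and Dey. Section 3 gives the assumptions and the bounds. Section 4 evaluates them for particular designs, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2. The fitted electronic payments model

Wang and Dey analyzed 15,175 transactions, with $y=1$ for a conventional payment and $y=0$ for an electronic one. Their estimate $\hat\xi=1.40$ gives a response curve that equals one once the linear predictor exceeds $1/1.40\approx0.71$.

Their Table 6 reports an intercept of 0.13, a lease effect of 0.22 and a public administration effect of 0.48. Consider a western public administration client with a lease and average values of the continuous covariates. Its linear predictor is 0.83, so the fitted model says that it cannot pay electronically. The endpoint therefore lies among ordinary covariate values. The reported hold-out deviance is finite, so no impossible response occurred in that particular split.

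This example shows the difficulty. The boundary of the impossible region is a hyperplane, and its estimate is slightly tilted. The tilt moves the boundary furthest at extreme covariate values. To be safe there, a fitted GEV model must shift the whole hyperplane, which biases its predictions at typical covariate values.

## 3. Prediction under the generalized extreme value link model

### 3.1. The edge of the response curve

Let $(z_i,y_i)$, $i=1,\dots,n$, be independent copies of $(z,y)\in\mathbb R^d\times\{0,1\}$, where

$$
P(y=1\mid z)=1-\exp\big[-\{1-\xi(b+\beta^\top z)\}_+^{-1/\xi}\big].\tag{3.1}
$$

The case $\xi=0$ is the complementary log–log limit. For $\xi\ne0$ and $\beta\ne0$, put

$$
\alpha=-1/\xi,\qquad \kappa=|\xi|\,\|\beta\|,\qquad w=-\xi\beta/\kappa,\qquad \mu=(\xi b-1)/\kappa,\qquad u=w^\top z-\mu .
$$

Then $1-\xi(b+\beta^\top z)=\kappa u$. We write $\theta=(\alpha,\kappa,\mu,w)$ and call the hyperplane $u=0$ the *edge*. Let $y^*=1$ if $\xi<0$ and $y^*=0$ if $\xi>0$. The response $y^*$ has conditional probability

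$$
q(u)=\begin{cases}0,&u\le0,\\ 1-\exp\{-(\kappa u)^\alpha\},&u>0,\ \alpha>0,\\ \exp\{-(\kappa u)^\alpha\},&u>0,\ \alpha<0.\end{cases}\tag{3.2}
$$

Fix constants $A,B\ge1$. We assume throughout that $n\ge d\ge2$ and that the following conditions hold.

**(P)** The parameter lies in the set $\Theta_B$ where $B^{-1}\le|\alpha|\le B$, $B^{-1}\le\kappa\le B$, $|\mu|\le B$ and $\|w\|=1$.

**(D)** The law of $z$ is known and spherically symmetric, with $\|z\|\le R$ for some $R\in[32B,\infty]$. The density $f$ of the first two coordinates satisfies

$$
f(x)\le Ae^{-\|x\|^2/A}\ \text{ for all }x,\qquad f(x)\ge A^{-1}e^{-A\|x\|^2}\ \text{ for }\|x\|\le R/2 .
$$

Standard Gaussian covariates satisfy (D) with $R=\infty$. So does the uniform law on a ball of radius $R=\varsigma\sqrt d\ge32B$, with $A$ depending only on $\varsigma$, since then $f(x)=(2\pi\varsigma^2)^{-1}(1-\|x\|^2/R^2)_+^{(d-2)/2}$.

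Unless indicated, the positive constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $A$ and $B$. Define

$$
\psi_\alpha(\delta)=\begin{cases}\delta^2\big(1+\int_\delta^1x^{\alpha-2}dx\big),&\alpha>0,\ \delta\le1,\\ \delta^2,&\text{otherwise,}\end{cases}\tag{3.3}
$$

and let $r\in(0,1]$ solve $\psi_\alpha(r)=d/n$. For fixed $\xi$, with constants that also depend on $\xi$,

$$
r\asymp\begin{cases}(d/n)^{1/2},&\xi>-1,\\ [d/\{n\log(en/d)\}]^{1/2},&\xi=-1,\\ (d/n)^{1/(1+\alpha)},&\xi<-1.\end{cases}\tag{3.4}
$$

### 3.2. The prediction criterion

A *predictor* is a conditional mass function $\hat p(y\mid z)$ computed from the $n$ observations. Let $p$ be the true mass function. On an independent hold-out sample of size $m$, the excess deviance per observation is

$$
\Delta_m=\frac2m\sum_{j=1}^m\log\frac{p(\tilde y_j\mid\tilde z_j)}{\hat p(\tilde y_j\mid\tilde z_j)} .\tag{3.5}
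$$

We also allow $m=\infty$. The population excess deviance $\Delta_\infty$ is twice the Kullback–Leibler divergence from the true model to $\hat p$, averaged over $z$.

A predictor *attains* $t\ge0$ at $\theta$ if $P_\theta(\Delta_m\le t)\ge3/4$. We use a quantile because any chance of an impossible response makes the mean infinite.

A *plug-in predictor* is (3.1) evaluated at an estimate $(\hat b,\hat\beta,\hat\xi)\in\mathbb R^{d+2}$. The estimate is unrestricted and need not lie in $\Theta_B$. The definition covers maximum likelihood, penalized estimators, and posterior means under any prior. For posterior means, $m\Delta_m$ is the criterion of Wang and Dey minus its value under the true model.

We also use the Hellinger distance, given by $H^2=E_z\sum_y(\sqrt p-\sqrt{\hat p})^2$.

### 3.3. Minimax bounds

The first theorem gives the benchmark for unrestricted procedures.

**Theorem 1.** *Assume (P) and (D).*

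*(a) There is an estimator such that, for every $\theta\in\Theta_B$, $\|\hat w-w\|+|\hat\mu-\mu|\le Cr$ with probability at least $3/4$. Conversely, for every estimator and every $(\alpha,\kappa,\mu)$, there is a $w$ at which $\|\hat w-w\|\ge cr$ with probability at least $7/8$.*

*(b) There is a predictor that attains $C(d/n+1/m)$ at every $\theta\in\Theta_B$ and for every $m$. Conversely, fix $(\alpha,\kappa,\mu)$. If a predictor attains $t$ for every $w$, then $t+1/m\ge c\,d/n$.*

The predictor in (b) gives the impossible response a small positive probability. For an estimate $\theta'$, with associated $q'$ and $u'$, and a width $\varrho\in(0,1]$, it has the form

$$
\bar p(y^*\mid z)=\frac{q'(u')+\tau(u')}{1+\tau(u')},\qquad 
\tau(x)=\begin{cases}\varrho^{\alpha'}(1+|x|/\varrho)^{-2},&\alpha'>0,\\ \varrho^2,&\alpha'<0.\end{cases}\tag{3.6}
$$

It lies outside the GEV family. To describe what is possible inside the family, put $\ell=\log(e+m)$ and

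$$
M=\begin{cases}\min\big[R,\{\log(e+mr^{1+\alpha})\}^{1/2}\big],&\xi<0,\\ \min(R,\ell^{1/2}),&\xi>0,\end{cases}\qquad \Phi=\min\{1,\psi_\alpha(rM)\}.\tag{3.7}
$$

For $\xi>0$, put also $\Lambda=rM\ell^{\xi}$. When $m=\infty$ we have $M=R$ and $\Lambda=\infty$. Always $M\ge1$.

**Theorem 2.** *Assume (P) and (D), and let $1\le m\le\infty$. There are constants $0<c_0<C_0$, depending only on $A$ and $B$, for which the following hold.*

*(a) Fix $(\alpha,\kappa,\mu)$ with $\xi<0$, or with $\xi>0$ and $\Lambda\ge C_0$. If a plug-in predictor attains $t$ for every $w$, then*

$$t+1/m\ge c\,\Phi .$$

*(b) There is a plug-in predictor that attains $C(\Phi+1/m)$ at every $\theta\in\Theta_B$. The same predictor attains $C(d/n+1/m)$ at every $\theta\in\Theta_B$ with $\xi>0$ and $\Lambda\le c_0$.*

The lower bound holds even if $\alpha$, $\kappa$ and $\mu$ are known, while the predictor in (b) knows none of them. With Theorem 1(b), this determines the best order of $t+1/m$ for plug-in predictors, except when $\xi>0$ and $c_0<\Lambda<C_0$.

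The last theorem shows what happens if one insists on estimating at the optimal rate.

**Theorem 3.** *Fix $A$, $B$ and $(\alpha,\kappa,\mu)$. Consider a sequence of problems satisfying (P) and (D) in which $d/n\to0$, $M\to\infty$ and, if $\xi>0$, $\Lambda\to\infty$. If a plug-in predictor has $H^2=O_P(d/n)$ uniformly in $w$, then*

$$\sup_wP_\theta(\Delta_m=\infty)\to1 .$$

Estimators with $H^2=O_P(d/n)$ exist, by Lemma 5.

## 4. Applications of the bounds

In this section $\xi\ne0$ is fixed, and constants may depend on it.

### 4.1. Population deviance

Let $m=\infty$. For Gaussian covariates, $\Phi=1$. Thus no plug-in predictor is uniformly consistent, even with two covariates. Up to a constant factor, none improves on always predicting $1/2$. The predictor (3.6) attains order $d/n$.

Bounded covariates reduce the loss but do not remove it. On a ball with $R\asymp\sqrt d$,

$$
\Phi\asymp\min(1,d^2/n)\quad(\xi>-1),\qquad \Phi\asymp\min(1,d^{(3+\alpha)/2}/n)\quad(\xi<-1).
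$$

For $\xi>-1$, consistent prediction needs $n\gg d^2$ within the GEV family and only $n\gg d$ outside it.

### 4.2. A hold-out sample proportional to the training sample

Wang and Dey hold out a tenth of their data. Table 1 gives the results for $m\asymp n$ and Gaussian covariates. For positive shapes, the best order rises by a factor of $\log n$ while $d$ changes only by a constant factor.

**Table 1.** Plug-in prediction with Gaussian covariates and $m\asymp n$. Orders are capped at one. The unrestricted order is $d/n$.

| Case | Best order of $t+1/m$ | Theorem 3 applies if $d/n\to0$ and |
|---|---|---|
| $\xi<-1$ | $(d/n)(\log d)^{(1+\alpha)/2}$ | $d\to\infty$ |
| $-1<\xi<0$ | $(d/n)\log\{e+n(d/n)^{(1+\alpha)/2}\}$ | $d\gg n^{(1+\xi)/(1-\xi)}$ |
| $\xi>0$, $d\le cn/(\log n)^{1+2\xi}$ | $d/n$ | does not apply |
| $\xi>0$, $d\ge Cn/(\log n)^{1+2\xi}$ | $(d/n)\log n$ | $d\gg n/(\log n)^{1+2\xi}$ |

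In the regimes of the last column, the hold-out criterion assigns infinite deviance to every rate-optimal fit of the true model, with worst-case probability tending to one. Any fit of a logit or probit model then receives a better score.

### 4.3. The boundary of regularity

Wang and Dey motivate their Bayesian analysis by the failure of standard likelihood theory for $\xi<-1/2$ [Smith (1985)]. That threshold concerns directly observed GEV variables, whose density near the endpoint behaves like $u^{\alpha-1}$. Under (D), the density of $u$ among observations with $y=y^*$ behaves like $u^\alpha$. The extra power moves the threshold to $\xi=-1$, as (3.4) and Theorem 1(a) show. Their estimate with the responses recoded, $-1.11$, lies just beyond this value.

## 5. Conclusion and discussion

Under (P) and (D), the loss caused by the endpoint of the GEV link cannot be removed by a better prior or estimator, as long as predictions come from a single fitted GEV curve. Theorem 2 gives the size of the loss, and the modification (3.6) removes it.

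The results have several limits. The payments data have mostly categorical covariates, so the theorems do not apply to them literally. We do not treat shapes tending to zero or the window $c_0<\Lambda<C_0$. Our upper bounds use an estimator that is not designed for fast computation. It would be useful to know whether the posterior predictive distribution, under the normal priors of Wang and Dey, also attains order $d/n$.

## Appendix

### Preliminary estimates

Write $\psi=\psi_\alpha$. For $\alpha>0$ and $\delta\le1$ we have $\delta^{\alpha-1}=1+(1-\alpha)\int_\delta^1x^{\alpha-2}dx$. It follows that $\delta^{1+\alpha}\le\psi(\delta)$ and that $\psi(\delta)/\delta$ has derivative $\alpha\int_\delta^1x^{\alpha-2}dx\ge0$. Also, $\psi(\delta)/\delta^2$ is nonincreasing. Hence, for either sign of $\alpha$,

$$
K\psi(\delta)\le\psi(K\delta)\le K^2\psi(\delta)\quad(K\ge1),\qquad \psi(\delta)\le\delta\quad(\delta\le1).\tag{A.1}
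$$

If $\alpha\alpha'>0$, $\delta\le1$ and $|\alpha-\alpha'|\le K\sqrt\delta$, then $\sqrt\delta\log(1/\delta)\le1$ gives

$$
e^{-K}\le x^{\alpha-\alpha'}\le e^K\quad(\delta\le x\le1),\qquad \psi_{\alpha'}(\delta)\asymp_K\psi_\alpha(\delta).\tag{A.2}
$$

Primes always refer to a second parameter $\theta'$. For $\theta,\theta'\in\Theta_{2B}$, put

$$
a=\|w-w'\|,\quad s=\mu-\mu',\quad \delta=a+|s|,\quad \rho^2=\psi(\delta)+(\alpha-\alpha')^2+(\kappa-\kappa')^2 .
$$

Call the pair *close* if $\alpha\alpha'>0$ and $\delta\le1$. For a close pair, let $T$ and $V$ be the coordinates of $z$ along the orthogonal directions $w+w'$ and $w'-w$. If $a=0$, use any second orthogonal direction. Then $(T,V)$ has density $f$, and

$$
u=(1-a^2/4)^{1/2}\,T-aV/2-\mu,\qquad u'=u+D,\qquad D=aV+s .
$$

Put $N=1+|T|+|V|$. A change of variables in (D) gives two facts.

**(F1)** For fixed $k$, the density of $(u,V)$ at $(x,v)$, multiplied by $N^k$, is $\lesssim_k e^{-v^2/(2A)}$. It vanishes for $|v|>R$. The same holds for $(u',V)$.

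**(F2)** If $\theta\in\Theta_B$, the density of $(u,V)$ is $\gtrsim e^{-Av^2}$ when $|x|\le4$, $|av|\le3$ and $|v|\le R/4$. Indeed, $|T|\le8B\le R/4$ there.

Let $g=\arcsin\sqrt q$, which is continuous and nondecreasing. The squared Hellinger distance at $z$ is $2-2\cos\{g(u)-g'(u')\}\asymp\{g(u)-g'(u')\}^2$. With $\lambda=(\kappa u)^\alpha$,

$$
|\partial g/\partial\log\lambda|=\Gamma(\lambda):=\lambda/(2\sqrt{e^\lambda-1}).
$$

Since $\Gamma(\lambda)(1+|\log\lambda|)$ is bounded,

$$
\sup_x|g(x)-g'(x)|\lesssim|\alpha-\alpha'|+|\kappa-\kappa'| .\tag{A.3}
$$

The derivative $\dot g(u)=|\alpha|\Gamma(\lambda)/u$ satisfies $\int_1^\infty\dot g^2\lesssim1$. If $\alpha>0$, then $\dot g\asymp u^{\alpha/2-1}$ on $(0,3]$. If $\alpha<0$, then $\dot g\lesssim1$ on $(0,1]$ and $\dot g\asymp1$ on $[1,3]$.

We need three further bounds for close pairs:

$$
q(x)\asymp(x\wedge1)^\alpha\quad(\alpha>0,\ x>0),\tag{A.4}
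$$

$$
|q(u)^{1/4}-q'(u')^{1/4}|\lesssim\rho N\quad(\alpha<0),\tag{A.5}
$$

$$
-\log\{1-q'(u')\}\lesssim N^{2B}.\tag{A.6}
$$

The first is immediate. The second holds because $e^{-\lambda/4}$ has bounded derivatives in $u$, $\alpha$ and $\kappa$ when $\alpha<0$. For the third, the left side is at most $(\kappa'u'_+)^{|\alpha'|}$, where for $\alpha'<0$ we use $1-e^{-\lambda}\ge\lambda/(1+\lambda)$.

**Lemma 1.** *(a) For a close pair and fixed $k$, $E[N^k\{g(u)-g'(u')\}^2]\lesssim_k\rho^2$. In particular, $H\lesssim\rho$.*

*(b) There is $c_1>0$ with the following property. Let $\theta\in\Theta_B$, and let $(b',\beta',\xi')\in\mathbb R^{d+2}$ give a model within Hellinger distance $H\le c_1$ of $\theta$. Then $\theta'$ is defined, lies in $\Theta_{2B}$ and is close to $\theta$, and $\rho\lesssim H$.*

*Proof.* (a) Let $\omega(h)=\int\{g(x+h)-g(x)\}^2dx$, and take $0<h\le1$. For $\alpha>0$, split the integral at $x=h$ and apply the Cauchy–Schwarz inequality to the second part. This gives

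$$
\omega(h)\le2h\,g(2h)^2+h^2\int_h^\infty\dot g^2\lesssim\psi(h).
$$

For $\alpha<0$, $\omega(h)\le h^2\int_0^\infty\dot g^2\lesssim\psi(h)$. The function $\omega$ is even and nondecreasing in $|h|$, and $\omega(jh)\le j^2\omega(h)$ for integers $j$. Since $|D|\le\delta(1+|V|)$, (F1) gives

$$
E[N^k\{g(u+D)-g(u)\}^2]\lesssim\int e^{-v^2/(2A)}(2+|v|)^2\,\omega(\delta)\,dv\lesssim\psi(\delta).
$$

Now apply (A.3).

(b) In a plane containing $w$ and $\beta'$, use the coordinate $u$ and an orthogonal coordinate $v$. Let $S=\{1\le u\le2,\ |v|\le1\}$, and let $p_1,p_1'$ be the two probabilities of $y=1$. By (D), $H^2\gtrsim\int_S(p_1-p_1')^2$. The right side involves only $(\alpha,\kappa)$, the shape $\xi'$ and the affine function $\eta'=b'+\beta'^\top z$ of $(u,v)$.

*Step 1: small $H$ forces the parameters to be near each other.* Take a sequence along which the integral tends to zero. Passing to a subsequence, we may assume that $(\alpha,\kappa,\mu)$ converges and that

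$$
L':=\log\{-\log(1-p_1')\}\to L:=\alpha\log(\kappa u)\quad\text{almost everywhere on }S,
$$

where $\alpha,\kappa$ now denote the limits. Wherever $L'$ is finite, $\eta'=\int_0^{L'}e^{-\xi'x}dx$. Choose three points of convergence with the same $v$ and with $u_1<u_2<u_3$. Since $\eta'$ is affine, eventually

$$
\frac{\int_{L_2'}^{L_3'}e^{-\xi'x}dx}{\int_{L_1'}^{L_2'}e^{-\xi'x}dx}=\frac{u_3-u_2}{u_2-u_1}.
$$

The same identity holds for $(\xi,L_1,L_2,L_3)$. The left side is continuous and is strictly monotone in $\xi'$, so $\xi'\to\xi$. Hence $\eta'\to(1-\kappa u)/\xi$ almost everywhere on $S$, and the coefficients of $\eta'$ converge. Thus $\theta'$ is eventually defined, and $|\alpha-\alpha'|+|\kappa-\kappa'|+\delta\to0$.

*Step 2: a linear bound.* Let $\phi$ be the signed angle from $w$ to $w'$. For $\theta'$ near $\theta$, we have on $S$

$$
L'=\alpha'\log\big[\kappa'\{(u+\mu)\cos\phi+v\sin\phi-\mu'\}\big].
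$$

Its derivatives in $(\alpha',\kappa',\mu',\phi)$ at $\theta$ are $\log(\kappa u)$, $\alpha/\kappa$, $-\alpha/u$ and $\alpha v/u$. These are linearly independent in $L^2(S)$, uniformly by compactness. The second derivatives are bounded, and $|p_1-p_1'|\asymp|L-L'|$. So, for $c_1$ small,

$$
|\alpha-\alpha'|+|\kappa-\kappa'|+\delta\lesssim H.\tag{A.7}
$$

*Step 3: the contribution of the edge.* Restrict $V$ to $1\le|V|\le2$, with the sign of $s$ (either sign if $s=0$). Then $\delta\le|D|\le2\delta$. By (F2) and the bounds on $\dot g$,

$$
E\{g(u+D)-g(u)\}^2\gtrsim\int_\delta^2\{g(x+\delta)-g(x)\}^2dx\gtrsim\psi(\delta).
$$

By (A.3) and (A.7), the left side is $\lesssim H^2$. ∎

For a predictor $\hat p$ and a set $\mathcal B$ of pairs $(z,y)$, define

$$
\pi=P_\theta\{\hat p(y\mid z)=0\},\qquad W(\mathcal B)=E_z\sum_{y:\,p>0}(\sqrt p-\sqrt{\hat p})^2\log_+(p/\hat p)\,1\{(z,y)\notin\mathcal B\}.
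$$

**Lemma 2.** *Let $\hat p$ be fixed.*

*(a) If $P(\Delta_m\le t)\ge1/2$ for some finite $t$, then $\pi\le1/m$ and $H^2\le t/2+2/m$.*

*(b) If $P_\theta(\mathcal B)\le1/(100m)$, then $\Delta_m\lesssim H^2+W(\mathcal B)+1/m$ with probability at least $0.97$.*

*Proof.* Put $X=(\hat p/p)^{1/2}$. Then $EX=1-H^2/2$ and $E(1-X)^2\le H^2$.

For (a) with $m<\infty$, we have $P(\Delta_m<\infty)=(1-\pi)^m$. Markov's inequality applied to $\prod_jX_j=e^{-m\Delta_m/4}$ gives $P(\Delta_m\le t)\le e^{m(t/4-H^2/2)}$. Both claims follow. For $m=\infty$, we have $\Delta_\infty\ge2H^2$, and $\Delta_\infty=\infty$ unless $\pi=0$.

For (b), write

$$
-\log X=(1-X)+(X-1-\log X),\qquad 0\le X-1-\log X\lesssim(1-X)^2\{1+\log_+(1/X)\}.
$$

By Chebyshev's inequality, the average of the first term is $\lesssim H^2+H/\sqrt m$ with probability $0.99$. With probability $0.99$, no hold-out point lies in $\mathcal B$. By Markov's inequality, the average of the second term, restricted to $\mathcal B^c$, is $\lesssim H^2+W(\mathcal B)$ with probability $0.99$. For $m=\infty$, take expectations. ∎

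Raising small probabilities to pass from Hellinger to Kullback–Leibler risk is a standard device [Yang and Barron (1999)]. The decaying form of $\tau$ in (3.6) avoids the usual logarithmic loss.

**Lemma 3.** *Let $\theta,\theta'$ be close, with $\rho^2\le K\psi(\varrho)$ for some $K\ge1$. Then the predictor (3.6) satisfies $H^2+W(\emptyset)\lesssim_K\psi(\varrho)$. In particular, $\Delta_\infty\lesssim_K\psi(\varrho)$.*

*Proof.* By (A.1), $\delta\le K\varrho$ and $|\alpha-\alpha'|\le\sqrt{K\varrho}$, so (A.2) applies at $\varrho$. Also $\sum_y(\sqrt{\bar p}-\sqrt{p'})^2\le2\tau(u')$. By (F1), $E\{N^{2B}\tau(u')\}$ is $\lesssim\varrho^{1+\alpha'}$ if $\alpha>0$ and $\lesssim\varrho^2$ if $\alpha<0$. With Lemma 1(a), this gives

$$
E\Big[N^{2B}\sum_y(\sqrt p-\sqrt{\bar p})^2\Big]\lesssim\psi(\varrho).\tag{A.8}
$$

For $y\ne y^*$ we have $\bar p\ge(1-q')/2$, so $\log_+(p/\bar p)\lesssim N^{2B}$ by (A.6). It remains to treat $y=y^*$, where $\bar q:=\bar p(y^*\mid z)\ge\max(q',\tau)/2$.

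Suppose $\alpha>0$ and $u>0$, and recall that $|D|\lesssim\varrho N$. If $u'\ge\varrho$, then $u\lesssim Nu'$, and (A.2) and (A.4) give $q/q'\lesssim N^\alpha$. If $u'<\varrho$, then $u$ and $|u'|$ are both $\lesssim N\varrho$, so $q/\tau\lesssim N^{\alpha+2}$. In both cases $\log_+(q/\bar q)\lesssim N$, and (A.8) applies.

Suppose $\alpha<0$. The region $q\le16\bar q$ is covered by (A.8). Elsewhere $q>8q'$, so $q\lesssim|q^{1/4}-q'^{1/4}|^4\lesssim\varrho^4N^4$ by (A.5). That region contributes $\lesssim\varrho^4\log(2/\varrho^2)\lesssim\varrho^2$. The last assertion follows from Lemma 2(b). ∎

Let $\nu$ be the law of $w=(\sqrt{1-\|x\|^2},x)$, where $x$ is uniform on the ball of radius $r/2$ in $\mathbb R^{d-1}$. The next lemma uses the continuum form of Fano's argument [Duchi and Wainwright (2013)]. Since divergences between members of the model can be infinite, we take (3.6) as the reference law.

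**Lemma 4.** *For each $\gamma>0$ there is $\varepsilon=\varepsilon(\gamma,A,B)\in(0,1/2)$ with the following property. For fixed $(\alpha,\kappa,\mu)$ and $w\sim\nu$, every estimator satisfies $P(\|\hat w-w\|\le\varepsilon r)\le\gamma$.*

*Proof.* Let $\bar P$ be the law of one observation under (3.6), with $\theta'=(\alpha,\kappa,\mu,w_0)$, $w_0=(1,0,\dots,0)$ and $\varrho=r$. Every $w$ in the support of $\nu$ has $\|w-w_0\|\le r$. By Lemma 3, the divergence from the joint law of $w$ and the data to $\nu\times\bar P^n$ is at most $Cn\psi(r)=Cd$. Under $\nu\times\bar P^n$, the event has probability at most $(2\varepsilon)^{d-1}$. The data processing inequality gives

$$
P(\|\hat w-w\|\le\varepsilon r)\le\frac{Cd+\log2}{(d-1)\log\{1/(2\varepsilon)\}},
$$

which is at most $\gamma$ for small $\varepsilon$. ∎

**Lemma 5.** *There is an estimator $\hat\theta\in\Theta_B$ with $\sup_{\theta\in\Theta_B}EH^2\lesssim d/n$.*

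*Proof.* We use a result of Le Cam (1973) and Birgé (1983, 2006). Suppose that, for every $\epsilon>0$, each Hellinger ball of radius $2\epsilon$ in a model can be covered by $e^J$ balls of radius $\epsilon$, where $J\ge1$. Then some estimator with values in the model has $EH^2\le CJ/n$ throughout the model, with $C$ universal. We verify the hypothesis with $J\lesssim d$.

Let $2\epsilon\le c_1$. By Lemma 1(b), the ball about $\theta$ lies in the set where $\alpha\alpha'>0$, $|\alpha-\alpha'|+|\kappa-\kappa'|\le C\epsilon$ and $\delta\le\delta_1$. Here $\delta_1=\min\{1,\psi^{-1}(C^2\epsilon^2)\}$. Since $\epsilon\lesssim\sqrt{\delta_1}$, (A.2) gives $\psi_{\alpha'}(\delta_1)\lesssim\epsilon^2$ throughout this set.

For $0<\zeta<1$, split the set into $(C/\zeta)^{d+3}$ cells with diameter at most $\zeta\epsilon$ in $(\alpha,\kappa)$ and at most $\zeta\delta_1$ in the distance $\delta$. By Lemma 1(a) and (A.1), each cell has squared Hellinger diameter $\lesssim\zeta\epsilon^2$. A small constant $\zeta$ gives the required cover. For $2\epsilon>c_1$, Lemma 1(a) shows that all of $\Theta_B$ splits into $e^{Cd}$ cells of Hellinger diameter at most $c_1/2$. ∎

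The next lemma is the source of the lower bound. It shows that an estimate with a tilted edge is safe only if the edge is shifted by about $M$ times the tilt.

**Lemma 6.** *Let $0<\varepsilon\le1$ and $K\ge1$. There are $c',\Lambda_0>0$, depending on $\varepsilon,K,A,B$, with the following property. Let $\theta\in\Theta_B$, and let $\theta'$ be close to $\theta$, with $a\ge\varepsilon r$ and $\pi\le K/m$. If $\xi<0$ or $\Lambda\ge\Lambda_0$, then $\delta\ge c'rM$. When $M=\infty$, this means that no such $\theta'$ exists.*

*Proof.* Constants in this proof may depend on $\varepsilon$ and $K$. For $0<x\le1$, put $v=(s_++2x)/a$. On the rectangle

$$
x\le u\le2x,\qquad -v-1\le V\le-v,
$$

we have $u'=u+aV+s\le0$, so $\theta'$ gives $y^*$ probability zero. Also $|aV|\le a(v+1)\le\delta+2x\le3$. If $v+1\le R/4$, then (F2) gives $\pi\gtrsim xq(x)e^{-A(v+1)^2}$. Whether or not $v+1\le R/4$, it follows that

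$$
\delta+2x\ge a(v+1)\gtrsim r\min\Big[R,\big\{1+\log_+\big(c\,xq(x)/\pi\big)\big\}^{1/2}\Big].\tag{A.9}
$$

If $m=\infty$, then $\pi=0$, and we let $x\to0$. Now let $m<\infty$.

If $\xi<0$, take $x=\varepsilon r\le\delta$. Then $xq(x)/\pi\gtrsim mr^{1+\alpha}$, and (A.9) gives $\delta\gtrsim rM$.

If $\xi>0$, take $x=\min\{1,\kappa^{-1}(\ell/2)^{-\xi}\}$. Then $x\asymp\ell^{-\xi}$ and $q(x)\gtrsim e^{-\ell/2}$, so $xq(x)/\pi\gtrsim e^{\ell/4}$. Hence

$$
\delta\ge c\,rM-C\ell^{-\xi}=rM(c-C/\Lambda),
$$

which proves the claim for large $\Lambda_0$. ∎

### Proof of Theorem 1

*Upper bounds.* If $d/n$ exceeds a small constant, the bound in (a) is trivial. The constant predictor $1/2$ has $\Delta_m\le2\log2$, which gives (b). So assume that $d/n$ is small.

Take $\hat\theta$ from Lemma 5, and compute $\hat r$, $\hat M$ and $\hat\Lambda$ with $\hat\alpha$ in place of $\alpha$. On an event $G$ of probability at least $0.95$, we have $H^2\lesssim d/n$. By Lemma 1(b), (A.1) and (A.2), on $G$ the pair $\theta,\hat\theta$ is close and

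$$
\rho^2\lesssim\psi(r),\qquad \|\hat w-w\|+|\hat\mu-\mu|\lesssim r,\qquad \hat r\asymp r,\qquad \hat M\asymp M .\tag{A.10}
$$

This proves the upper bound in (a). For (b), use (3.6) with $\theta'=\hat\theta$ and $\varrho=\hat r$, and apply Lemmas 3 and 2(b).

*Lower bounds.* Lemma 4 with $\gamma=1/8$ proves the converse in (a). Keep the resulting $\varepsilon$.

For (b), let $\hat w$ minimize the Hellinger distance from $(\alpha,\kappa,\mu,\hat w)$ to $\hat p$, and draw $w$ from $\nu$. The event $\{\Delta_m\le t,\ \|\hat w-w\|>\varepsilon r\}$ has probability at least $5/8$. So there is a realization of $w$ and the training sample for which

$$
\|\hat w-w\|>\varepsilon r\quad\text{and}\quad P(\Delta_m\le t\mid w,\hat p)\ge1/2.\tag{A.11}
$$

By Lemma 2(a) and the triangle inequality, the squared distance between the models with directions $w$ and $\hat w$ is $\lesssim t+1/m$. By Lemma 1(b), it is $\gtrsim\min\{1,\psi(\varepsilon r)\}\gtrsim d/n$. ∎

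### Proof of Theorem 2

(a) Let $\hat w$ be the direction of the plug-in estimate, chosen arbitrarily when $\hat\xi\hat\beta=0$. As above, some realization satisfies (A.11). For that realization, Lemma 2(a) gives $\pi\le1/m$ and $H^2\lesssim t+1/m$.

If $H>c_1$, then $t+1/m\gtrsim1\ge\Phi$. Otherwise Lemma 1(b) applies, and so does Lemma 6 with $K=1$ and $C_0\ge\Lambda_0$. They give

$$
t+1/m\gtrsim H^2\gtrsim\psi(\delta)\ge\psi(c'rM)\gtrsim\Phi .
$$

(b) *The predictor.* The constant $1/2$ is a plug-in predictor, so we may again assume that $d/n$ is small. Define the shift $s^*=C_1\hat r\hat M$, except that $s^*=0$ if $\hat\xi>0$ and $\hat\Lambda\le c_2$. The large constant $C_1$ and the small constant $c_2\le1$ are chosen below. If $s^*>1/2$, predict $1/2$. Otherwise predict with

$$
\theta'=(\hat\alpha,\hat\kappa,\hat\mu-s^*,\hat w).
$$

We work on $G$. If $s^*>1/2$, then $\Phi\gtrsim1$, and the constant predictor suffices. Otherwise $\theta'$ is close to $\theta$. By (A.10), $\rho^2\lesssim\Phi$, and $\rho^2\lesssim d/n$ if $s^*=0$.

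Suppose $\xi>0$ and $\min(\Lambda,\hat\Lambda)\le1$. Then $r\le\ell^{-1/B}$, so $|\hat\xi-\xi|\log\ell\lesssim r\log\ell\lesssim1$, and $\hat\Lambda\asymp\Lambda$. Thus $s^*=0$ implies $\Lambda\lesssim c_2$. Conversely, $\Lambda\le c_0$ implies $s^*=0$ once $c_0$ is small relative to $c_2$.

Put $\mathcal B=\{y=y^*,\ u>0,\ u'<u/2\}$. By Lemmas 1(a) and 2(b), it remains to show that $P_\theta(\mathcal B)\le1/(100m)$ and $W(\mathcal B)\lesssim\rho^2$. Note that $0<u<-2D$ on $\mathcal B$.

*The probability of $\mathcal B$ when $s^*>0$.* Here $D=aV+(\mu-\hat\mu)+s^*$. By (A.10), $D<0$ forces $|V|>C_2M$ and $|D|\le Cr|V|$. The constant $C_2$ can be made as large as we wish by increasing $C_1$, without changing $C$. By (F1),

$$
P_\theta(\mathcal B)\lesssim\int_{C_2M<|v|\le R}e^{-v^2/(2A)}\int_0^{2Cr|v|}q(x)\,dx\,dv .
$$

If $M=R$, the integral is zero. Otherwise it is $\lesssim r^{1+\alpha}e^{-C_2^2M^2/(4A)}$ for $\xi<0$, and $\lesssim e^{-C_2^2M^2/(4A)}$ for $\xi>0$. In these two cases, $e^{-M^2}$ is at most $1/(mr^{1+\alpha})$ and $1/m$, respectively. Since $M\ge1$, a large $C_2$ gives $P_\theta(\mathcal B)\le1/(100m)$.

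*The probability of $\mathcal B$ when $s^*=0$.* Now $\xi>0$, $m<\infty$ and $\Lambda\lesssim c_2$. Choose $C_3$ so that $P(|V|>C_3M)\le1/(200m)$. On the rest of $\mathcal B$, we have $u\lesssim rM=\Lambda\ell^{-\xi}$. Hence, for small $c_2$,

$$
q(u)\le\exp\{-(C\Lambda)^{-1/\xi}\ell\}\le e^{-7\ell}\le1/(200m).
$$

Again $P_\theta(\mathcal B)\le1/(100m)$.

*The bound on $W(\mathcal B)$.* The response $y\ne y^*$ contributes $\lesssim\rho^2$, by (A.6) and Lemma 1(a). For $y=y^*$ we need only consider $u>0$, $u'\ge u/2$ and $q>q'$.

If $\alpha>0$, then (A.4) gives $\log(q/q')\lesssim1+|\alpha-\alpha'|\,|\log(u\wedge1)|$. The density of $u$ is bounded, so the logarithm is square integrable on $u>0$. By the Cauchy–Schwarz inequality, the contribution is $\lesssim H^2+|\alpha-\alpha'|H\lesssim\rho^2$.

If $\alpha<0$, then $\log(q/q')\le(\kappa'u')^{\alpha'}\lesssim1+u^{-2B}$, and

$$
(\sqrt q-\sqrt{q'})^2\le4\sqrt q\,(q^{1/4}-q'^{1/4})^2 .
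$$

Since $\sqrt{q(u)}\,(1+u^{-2B})$ is bounded, (A.5) shows that the contribution is $\lesssim\rho^2$.

The required bound on $\Delta_m$ therefore holds with probability at least $0.95\times0.97>3/4$. ∎

### Proof of Theorem 3

Fix $\gamma\in(0,1/e)$ and draw $w$ from $\nu$. By the hypothesis and Lemma 4, there are constants $K_1$ and $\varepsilon$ such that, eventually, with probability at least $1-2\gamma$,

$$
H^2\le K_1d/n\quad\text{and}\quad\|\hat w-w\|>\varepsilon r .
$$

Since $d/n\to0$, Lemma 1(b) shows that on this event the estimate is close to $\theta$ and $\delta\le C(K_1)r$.

Apply Lemma 6 with $K=\log(1/\gamma)$. If $\pi\le K/m$, it gives $\delta\ge c'rM$, which eventually contradicts $M\to\infty$. So $\pi>K/m$ on the event, and the conditional probability that $\Delta_m$ is finite is at most $e^{-K}=\gamma$. Hence $P(\Delta_m=\infty)\ge1-3\gamma$ on average over $w$. Since $\gamma$ is arbitrary, the theorem follows. ∎
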